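# Reduced Error Pruning under Squared Error Needs No Size Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Reduced Error Pruning retains large decision trees even when the data are pure noise. This has been attributed to its lack of a size penalty. We show that no penalty is needed if the pruning examples are scored by squared error. Greedy growing forces every split to change the predicted probabilities by a definite amount, and squared error charges for the change.

Let a tree be grown on $t$ examples until its leaves are nearly pure, and pruned on $n$ further examples. With $d\ge\log^2t$ noisy Boolean attributes, $n\ge Ct/\log d$ suffices for the unpenalized algorithm to compete with every pruning of the tree, in both error and size. This holds for every target. In particular, any fixed division of the data works once $d$ is large. The order $t/\log d$ is sharp, whereas with classification error a constant fraction of a noise-fitting tree survives at every constant multiple of it. With one real-valued attribute the critical order of $n$ is $t$. With any fixed number of them, $n\ge Ct\log t$ suffices.

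## 1. Introduction

A decision tree is normally learned in two phases. A greedy procedure splits the *growing examples* until the leaves are pure or nearly so. A pruning procedure then tries to remove the splits that only reflect noise. *Reduced Error Pruning* (REP; Quinlan, 1987) is the most direct way to carry out the second phase. It selects a pruning of the grown tree that does best on a separate set of *pruning examples*.

In experiments this does not keep the tree small. The pruned tree grows linearly with the data long after its accuracy has stopped improving, and large trees survive when the class is independent of the attributes (Oates & Jensen, 1997, 1998). Elomaa and Kääriäinen (2001) studied the case in which the number of pruning examples is proportional to the size of the tree. Under their assumptions, a tree that fits noise is reduced to a leaf with exponentially small probability. They pointed to the absence of a size penalty. This diagnosis is natural, since REP makes an unpenalized choice among exponentially many candidates.

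We show that the unpenalized choice succeeds when it is made with a different loss. Let every node predict its class frequency on the growing examples, and score the pruning examples by squared error. We call this variant SREP. Under classification error, a split whose children have the same label is free, so a lucky leaf can hold on to a long path of useless splits. Under squared error, a useless split costs in proportion to how much it changes the predictions. A greedy split always changes them noticeably, because it was selected to do so. This cost can outweigh the number of prunings.

We analyze SREP in three settings. The first is an arbitrary tree, for which we find a condition that guarantees small error and size. The second is a greedy tree on Boolean attributes, and the third a greedy tree on real-valued attributes. Table 1 summarizes the outcome.

| Attributes | SREP keeps $\Omega(n)$ splits on noise | SREP competes with every pruning |
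|---|---|---|
| $d$ Boolean | $n\le ct/\log d$ | $n\ge Ct/\log d$ |
| one real-valued | $n\le ct$ | $n\ge Ct$ |
| a fixed number, real-valued | not studied | $n\ge Ct\log t$ |

*Table 1: The results for $t$ growing and $n$ pruning examples (Theorems 7, 11 and 13–15).*

Section 2 fixes the algorithms and Section 3 reviews earlier analyses. Section 4 gives the basic properties of SREP. Sections 5 and 6 treat Boolean and real-valued attributes. Further related work is discussed in Section 7, and Section 8 concludes.

## 2. The Growing and Pruning Algorithms

The examples $(X,Y)$ are independent and identically distributed, with $Y\in\{0,1\}$. Let $\mu$ be the distribution of $X$ and $\eta(X)=\Pr\{Y=1\mid X\}$. *Pure noise* means that $\eta$ is a constant $p$.

### 2.1 Tree Growing

A node $v$ is identified with its region of the attribute space. It contains $m_v$ growing examples, of which a fraction $p_v$ are positive. Its children are $v0$ and $v1$. A split tests a Boolean attribute, or compares a real-valued attribute with the midpoint of two consecutive values in the node. Both children must contain growing examples. The *gain* of the split is
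$$\Delta_v=\frac{m_{v0}m_{v1}}{m_v}(p_{v0}-p_{v1})^2 .$$

Fix $\kappa\in(0,1/4)$, which may be arbitrarily small. A node is *nearly pure* if $p_v(1-p_v)<\kappa$. Nodes that are nearly pure or admit no split become leaves. All other nodes are split greedily, by either the Gini index or information gain. Ties go to the lowest-numbered attribute and then to the smallest threshold. The resulting tree is $T_{\max}$.

The Gini index maximizes $\Delta_v$. The information gain $I_v$, in nats and multiplied by $m_v$, satisfies $2\Delta_v\le I_v\le\Delta_v/(p_v(1-p_v))$. This follows from Pinsker's inequality and the $\chi^2$ bound on relative entropy. Under either criterion, therefore,

$$\text{the chosen split has at least $\kappa$ times the largest available gain.}\tag{1}$$

Both criteria choose a split into two pure children whenever there is one.

### 2.2 The Analyzed Pruning Algorithm

A pruning $T$ is identified with its set of splits, so it has $|T|+1$ leaves. It predicts $f_T=p_v$ on its leaf $v$. Its *excess error* is
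$$R(T)=\int(f_T-\eta)^2\,d\mu .$$
Thresholding $f_T$ at $1/2$ gives a classifier whose error exceeds the Bayes error by at most $2\sqrt{R(T)}$.

SREP makes one bottom-up sweep. It replaces the current subtree at $v$ by a leaf predicting $p_v$, unless the subtree has a strictly smaller sum of squared errors on the pruning examples that reach $v$. By induction over the tree, its output $\hat T$ minimizes
$$G(T)=\sum_{\text{pruning examples}}\big[(Y-f_T(X))^2-(Y-\eta(X))^2\big]$$
over all prunings. The subtracted term does not depend on $T$.

Logarithms are natural. The positive constants $c$ and $C$ may change from line to line. They depend only on $\kappa$, on the parameter $q\in(0,1/2]$ of the distributional assumptions, on $p$ in the lower bounds, and on $d$ in Section 6.

## 3. Previous Work

Oates and Jensen (1999) modeled how pruning below a node lowers the probability that the node itself is pruned. Elomaa and Kääriäinen (2001) proved that bottom-up REP returns the smallest of the most accurate prunings. They bounded the probability of pruning to a single leaf in terms of the number of *safe nodes*, the topmost nodes that have a leaf as a child. They conjectured that this number is proportional to the number of leaves. Both analyses concern classification error and take the tree as given.

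Kääriäinen, Malinen, and Elomaa (2004) gave data-dependent generalization bounds for REP, but these do not show that it selects a small tree. Oracle inequalities, which compare the output with every pruning, are known for penalized methods (Kearns & Mansour, 1998; Nobel, 2002; Gey & Nédélec, 2005; Gey, 2012; Klusowski, 2020). The closest to ours is that of Gey and Nédélec, who prune a regression tree on a second sample with a penalty proportional to its size. We obtain a guarantee of the same form without a penalty. We know of no earlier oracle inequality of this form for unpenalized pruning.

SREP is not a new algorithm. Up to implementation details, it is what Weka's REPTree does with a numeric class, including the stop at nodes of small variance (Witten & Frank, 2005). Xu and Jelinek (2004) prune language-model trees by held-out likelihood in a similar way.

## 4. Basic Properties of SREP

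We begin with a standard concentration bound, using the weighted union bound of Barron and Cover (1991). Recall that there are at most $4^k$ binary trees with $k$ splits.

**Lemma 1** *Fix the growing examples, $\theta\in(0,1/2]$ and $x\ge0$. With probability at least $1-2e^{-x}$, every pruning $T$ satisfies*
$$|G(T)-nR(T)|\le2\theta nR(T)+(x+2|T|+1)/\theta .$$

**Proof** A term $W$ of $G(T)$ equals $(f_T-\eta)^2-2(f_T-\eta)(Y-\eta)$. It satisfies $|W|\le1$, $\mathbf EW=R(T)$ and $\mathbf EW^2\le2R(T)$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$\mathbf Ee^{\pm\theta W}\le\exp\big(\pm\theta R(T)+2\theta^2R(T)\big).$$
By Markov's inequality the claim fails for a given $T$ with probability at most $2e^{-x-2|T|-1}$. Finally, $\sum_k4^ke^{-2k-1}<1$. □

A penalty is normally used to cancel the term $2|T|/\theta$. It is unnecessary if large prunings are automatically inaccurate. Call the grown tree *$(a,b,z)$-separated* if all prunings $T$ and $T'$ satisfy
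$$|T|\le a\big(R(T)+R(T')\big)+b|T'|+z .$$

**Theorem 2** *Let the tree be $(a,b,z)$-separated, $\varepsilon\in(0,1]$ and $n\ge162a/\varepsilon^2$. With probability at least $1-2e^{-x}$ over the pruning examples, every pruning $T^*$ satisfies*
$$R(\hat T)\le(1+\varepsilon)R(T^*)+\frac{27Q}{\varepsilon n},\qquad|\hat T|\le3aR(T^*)+2Q,$$
*where $Q=(b+1)|T^*|+z+x+1$.*

**Proof** Take $\theta=\varepsilon/9$, so that $a\le\theta^2n/2$. Lemma 1 and $G(\hat T)\le G(T^*)$ give
$$(1-2\theta)nR(\hat T)\le(1+2\theta)nR(T^*)+\tfrac2\theta\big(x+1+|\hat T|+|T^*|\big).$$
Bounding $|\hat T|$ by separation yields
$$(1-3\theta)R(\hat T)\le(1+3\theta)R(T^*)+\frac{2Q}{\theta n}.$$
This implies the first claim. Substituting the first claim into the separation inequality gives the second. □

To prove separation we relate $R$ to the gains. For $K\ge1$, call a node *crowded* if $m_v>Kt\mu(v)$. Let $B(U)$ be the number of growing examples in the crowded leaves of a tree $U$. Let $\langle\cdot,\cdot\rangle$ be the Euclidean inner product of functions on the growing examples. The functions
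$$\psi_v=\sqrt{\frac{m_{v0}m_{v1}}{m_v}}\Big(\frac{\mathbf 1_{v0}}{m_{v0}}-\frac{\mathbf 1_{v1}}{m_{v1}}\Big)$$
are orthonormal and form the Haar system of the tree (cf. Donoho, 1997). We have $\langle Y,\psi_v\rangle^2=\Delta_v$, and on the growing examples
$$f_T=p_{\rm root}+\sum_{v\in T}\langle Y,\psi_v\rangle\psi_v .$$
By Bessel's inequality, the gains in the subtree at $w$ sum to at most $m_w/4$.

**Lemma 3** *Let $T,T'$ be prunings and $U=T\cup T'$. Write $f_T-f_{T'}=\varphi_1+\varphi_2$, where $\varphi_2$ is the restriction to the crowded leaves of $U$. Then $\langle\varphi_1+\varphi_2,\psi_v\rangle^2=\Delta_v$ for $v\in T\setminus T'$, and*
$$\langle\varphi_1,\varphi_1\rangle\le2Kt\big(R(T)+R(T')\big).$$
*Consequently,*
$$\sum_{v\in T\setminus T'}\Delta_v\le2Kt\big(R(T)+R(T')\big)+B(U).\tag{2}$$

**Proof** The first claim follows from the expansion of $f_T$. The difference $f_T-f_{T'}$ is constant on the leaves of $U$, so $\langle\varphi_1,\varphi_1\rangle\le Kt\int(f_T-f_{T'})^2d\mu$. This gives the second claim. The two parts have disjoint supports and $|\varphi_2|\le1$, so (2) is Bessel's inequality. □

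The last lemma of this section describes failure. A pruning example that is alone in a large subtree can have that subtree fitted to it.

**Lemma 4** *Assume pure noise with $\sigma:=p(1-p)-\kappa>0$. There is a $\delta>0$, depending only on $p$ and $\kappa$, with the following property. Let $U$ be a pruning determined by the growing examples. Suppose that, with probability at least $1-\delta$, a given pruning example*

1. *shares its leaf of $U$ with no other pruning example,*
2. *has $|f_U(X)-p|\le\delta$, and*
3. *reaches a nearly pure leaf of $T_{\max}$.*

*Then $\mathbf E|\hat T|\ge cn-C$.*

**Proof** We have $\mathbf EG(U)=n\,\mathbf ER(U)\le2\delta n$. At each leaf of $U$ with exactly one pruning example, restore the full subtree if this lowers the loss.

For an example with the three properties, $|f_{T_{\max}}-f_U|\ge\sigma-\delta$. Its class is independent of these properties. With probability at least $\kappa$, the class lies in the direction from $f_U$ to $f_{T_{\max}}$, and then the loss falls by at least $(\sigma-\delta)^2$. For small $\delta$, therefore,
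$$\mathbf EG(\hat T)\le n\big(2\delta-(1-\delta)\kappa(\sigma-\delta)^2\big)\le-cn .$$
Integrating Lemma 1 with $\theta=1/2$ over $x$ gives $\mathbf EG(\hat T)\ge-4\mathbf E|\hat T|-C$. □

## 5. A Probabilistic Analysis with Boolean Attributes

Throughout this section $X\in\{0,1\}^d$, $t\ge C$ and $\log^2t\le d\le e^{\sqrt t}$. We make one assumption about the distribution:

> Given the class and all the other attributes, each attribute takes each of its two values with probability at least $q$.

This is the unbiasedness condition of Klivans and Meka (2017). It holds for uniform attributes with any target $\eta\in[q,1-q]$. It also holds for an arbitrary distribution after each attribute has been flipped independently with probability $q$. We write
$$r=\frac{n\log d}{t}.$$

### 5.1 Gains and Crowded Leaves

The best of many attributes has a large gain, whether or not any of them is relevant.

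**Lemma 5** *There are an integer $\ell\le\log d$ and a number $\gamma=c\log d$ such that the following hold with probability at least $1-2/t$. Every leaf of $T_{\max}$ is nearly pure. Every split with $m_v>\ell$ has $\Delta_v\ge\gamma$. Every split with $m_v\le\ell$ has two pure children.*

**Proof** We first bound the depth. No attribute is tested twice on a path. A conjunction of $h_1=\lceil(2/q)\log t\rceil$ literals on distinct attributes has probability at most $t^{-2}$. It therefore covers $s$ or more growing examples with probability at most $t^{-s}$. There are at most $(2d)^{h_1}$ such conjunctions. Hence, for a suitable $s\le C\log d$, none of them covers $s$ examples, except with probability $1/t$. Each further split removes an example, so the depth is at most $h_0=h_1+s\le C\sqrt d$.

Now fix a conjunction of at most $h_0$ literals and an attribute that does not occur in it. Condition on the classes and on all other attributes of the growing examples. Suppose that the conjunction covers $m$ examples, with class frequency $\bar p$ satisfying $\bar p(1-\bar p)\ge\kappa$. The values $\xi_j$ of the attribute on these examples are independent bits with means in $[q,1-q]$. Put $S=\sum_j(Y_j-\bar p)\xi_j$, and note that $|Y_j-\bar p|\ge\kappa$. The gain of the attribute is at least $4S^2/m$.

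Let $Z$ be the centered sum over any nonempty block of these examples, and let $V$ be its variance. Then $V$ is at least $\kappa^2q/2$ times the size of the block, and $\mathbf EZ^4\le3V^2+V\le CV^2$. Hölder's inequality gives
$$\mathbf EZ_+=\mathbf EZ_-=\tfrac12\mathbf E|Z|\ge c\sqrt V .$$
By the Paley–Zygmund inequality, each of the events $Z\ge c\sqrt V$ and $Z\le-c\sqrt V$ has probability at least a constant $c_1\le q$. Set
$$\ell=\Big\lfloor\frac{\log d}{4\log(1/c_1)}\Big\rfloor .$$

If $m>\ell$, divide the examples into $\ell$ blocks of size at least $m/(2\ell)$. With probability at least $c_1^\ell\ge d^{-1/4}$, all blocks deviate as above in the direction of the sign of $\mathbf ES$ (upwards if $\mathbf ES=0$). Then $|S|\ge c\sqrt{\ell m}$, and the gain is at least $c\ell$.

If $m\le\ell$, then with probability at least $q^m\ge d^{-1/4}$ the attribute equals the class on all $m$ examples.

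These bounds hold conditionally on all other attributes, and at least $d/2$ attributes are unused. So all unused attributes fail with probability at most $\exp(-d^{3/4}/2)$. A union bound over at most $(2d+1)^{h_0}$ conjunctions leaves a failure probability of at most $e^{-\sqrt d}\le1/t$. The lemma follows from (1). □

On this event, call a split *big* if $m_v>\ell$. The root is big, and the parent of any split that is not big is big. Hence at least a third of the splits of any pruning are big. In particular, $|T_{\max}|\le3t/(4\gamma)=O(t/\log d)$.

**Lemma 6** *For every $\beta\ge1$ there is a $K$ such that, for all $x\ge0$, with probability at least $1-e^{-x}/d$ every decision tree $U$ satisfies*
$$B(U)\le(|U|+x)(\log d)/\beta .$$

**Proof** Let $K=e^{1+8\beta}$. The root is never crowded. Fix a tree with $k\ge1$ splits and a union $A$ of its leaves, and put
$$y=\max\{Kt\mu(A),\ (k+x)(\log d)/\beta\}.$$
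By Chernoff's bound, $A$ contains $y$ or more growing examples with probability at most $(e/K)^y\le d^{-8(k+x)}$. There are at most $(4d)^k2^{k+1}\le2d^{4k}$ choices of the tree and $A$. Sum over $k$, and take $A$ to be the union of the crowded leaves. □

### 5.2 Bounding the Error and Size of the Pruned Tree

We can now prove the main result.

**Theorem 7** *Let $\varepsilon\in(0,1]$, $x\ge0$ and $r\ge C/\varepsilon^2$. With probability at least $1-2/t-3e^{-x}$, every pruning $T^*$ of the grown tree satisfies*
$$R(\hat T)\le(1+\varepsilon)R(T^*)+C\,\frac{|T^*|+x+1}{\varepsilon n},$$
$$|\hat T|\le C\Big(|T^*|+x+1+\frac{t\,R(T^*)}{\log d}\Big).$$

**Proof** Use Lemma 5, and Lemma 6 with $\beta\ge6(\log d)/\gamma$ a constant. Let $T,T'$ be prunings and $U=T\cup T'$. Counting the big splits of $U$ by (2), we get
$$|U|\le3|T'|+\frac{6Kt}{\gamma}\big(R(T)+R(T')\big)+\frac{|U|+x}2 .$$
Since $|T|\le|U|$, the tree is $(Ct/\log d,\,6,\,x)$-separated. Apply Theorem 2. □

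### 5.3 Implications of the Analysis

If a fixed fraction of the data is used for pruning, then $r$ is proportional to $\log d$. Theorem 7 then applies with $\varepsilon\to0$ as $d$ grows. On pure noise, the probability of pruning to a single leaf tends to one.

**Corollary 8** *On pure noise with $r\ge C$, SREP returns a single leaf with probability at least $1-2/t-C(d^{-c}+e^{-cr})$.*

**Proof** Use Lemma 6 with $x=0$. The tree is then $(a,6,0)$-separated with $a=Ct/\log d$. Let $T^*$ be the single leaf. For any $x\ge0$, Hoeffding's inequality gives $R(T^*)\le x/t$ except with probability $2e^{-2x}$. Theorem 2 with $\varepsilon=1$ and separation give
$$|\hat T|\le a\Big(3R(T^*)+\frac{27(x+1)}n\Big)\le\frac{Cx}{\log d}+\frac{C(x+1)}r .$$
This is less than one for $x=c\min\{r,\log d\}$. □

More generally, once the grown tree captures the target, additional data no longer enlarge the pruned tree.

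**Corollary 9** *Let $r\ge C$. With probability at least $1-2/t-5e^{-x}$, the following holds. If $\eta$ is constant on each leaf of some pruning with $k$ splits, then*
$$|\hat T|\le C(k+x+1),\qquad R(\hat T)\le C(k+x+1)\frac{\log d}t .$$

**Proof** Fix a decision tree with $k$ splits such that $\eta$ has a constant value $\eta_v$ on each leaf $v$. Given the attribute vectors, the variables $Z_v=m_v(p_v-\eta_v)^2$ are independent, and Hoeffding's inequality gives $\mathbf Ee^{Z_v}\le3$. Thus $\sum_vZ_v>y$ has probability at most $3^{k+1}e^{-y}$. Also, a union $A$ of leaves with $t\mu(A)\ge8y$ contains fewer than $t\mu(A)/2$ examples with probability at most $e^{-y}$.

Take $y=C(k+1)\log d+x$. A union bound excludes these events for all $k$, all trees and all $A$, except with probability $2e^{-x}$. For the pruning $T^*$ in the statement, let $A$ consist of the leaves with $m_v<t\mu(v)/2$. Then
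$$tR(T^*)\le2\sum_vZ_v+t\mu(A)\le10y .$$
Apply Theorem 7 with $\varepsilon=1$. □

### 5.4 Pruning Under the Uniform Distribution

We next show that both the condition on $r$ and the choice of loss matter. In this subsection $X$ is uniform, and the data are pure noise with $\sigma=p(1-p)-\kappa>0$.

**Lemma 10** *Let $0<\delta\le\sigma/2$ and $A=2(24/\delta)^2$. Define $h$ by $A\log d\le t2^{-h}<2A\log d$. For large $t$ and each string in $\{0,1\}^h$, the following hold with probability at least $1-\delta$:*

- *the conclusions of Lemma 5 are true;*
- *the string leads to a node $w$ of depth $h$ with $m_w\le4A\log d$; and*
- *$w$, its ancestors and all their siblings are internal nodes $v$ with $|p_v-p|\le2\delta$.*

We call such a node $w$ *regular*.

**Proof** Put $M_i=t2^{-i}$ and $D_i=(\delta/24)M_i2^{-(h-i)/4}$. Call a split at depth $i$ *uneven* if, for one of the classes, the number of examples going left differs from half of that class by more than $D_i$.

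Suppose that the node at depth $i$ on the given path tests attribute $j$. No ancestor tests $j$. The same node therefore occupies the same position in the tree grown with attribute $j$ withheld, and that tree is independent of the values of attribute $j$. By Hoeffding's inequality, the probability that the node has at most $2M_i$ examples, tests $j$, and is split unevenly is at most
$$4\exp(-D_i^2/M_i)\le4d^{-2\cdot2^{(h-i)/2}} .$$
The sum over $j$ and $i<h$ is $O(1/d)$.

For a node of depth $i$, divide its two class counts by $M_i$. At the root these ratios are within $\delta/2$ of $p$ and $1-p$, with probability tending to one. A split that is not uneven changes them by at most $2D_i/M_i$ in either child, and $\sum_{i<h}2D_i/M_i\le\delta/2$.

By induction along the path, all the nodes in question have ratios within $\delta$ of $p$ and $1-p$. They thus have at most $2M_i$ examples and $|p_v-p|\le2\delta$. They are not nearly pure, so by Lemma 5 they are split. □

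The subtree of each regular node contains a safe node. The expected number of safe nodes is therefore at least $ct/\log d$, which matches the upper bound on the number of leaves. This confirms the conjecture of Elomaa and Kääriäinen in the present setting. It also shows that $r$ is, up to constants, the number of pruning examples per leaf.

**Theorem 11** *(i) If $r\le c$, then SREP has $\mathbf E|\hat T|\ge cn-C$.*

*(ii) Let $p>1/2$ and $r\ge1$. Then REP with classification error keeps at least $ce^{-Cr}t/\log d$ splits in expectation. This holds whether the new leaves are labeled by the majority of the growing examples or of the pruning examples.*

**Proof** (i) Take $\delta\le\sigma$ as in Lemma 4, and use Lemma 10 with $\delta/2$. Let $U$ consist of the splits at depths less than $h$. The answers of a pruning example to the successive tests are fair bits, so it reaches a regular node with probability at least $1-\delta/2$. Another pruning example reaches the same node with probability at most $n2^{-h}\le2Ar$. This is at most $\delta/2$ for small $r$. Lemma 4 applies.

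(ii) Use Lemma 10 with $2\delta<p-1/2$, and let $w$ be regular. The gains below $w$ sum to at most $A\log d$, so its subtree has at most $C$ splits. All leaves of the subtree are nearly pure and $w$ is not. Hence it has a positive leaf and a negative leaf, each of probability at least $c2^{-h}$.

Mark $w$ if exactly two pruning examples reach it, a positive one in that positive leaf and a negative one in that negative leaf. Since $Ar\le n2^{-h}<2Ar$, this has probability at least
$$c\,n(n-1)4^{-h}(1-2^{-h})^{n-2}\ge ce^{-Cr}.$$

Let $u$ be a marked node $w$ or one of its ancestors. Consider the pruning of the subtree at $u$ that keeps the path to $w$ and everything below $w$, and turns the siblings along the path into leaves. On those siblings it makes no more errors than a leaf at $u$ would. For pruning majorities this is immediate. For growing majorities it holds because all these nodes are labeled positive. On $w$ it makes no error, whereas a leaf at $u$ makes one.

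REP compares the leaf at $u$ with the best pruning of the subtree, so it does not replace $u$. Thus every marked node remains a split. The expected number of regular nodes is at least $2^{h-1}\ge ct/\log d$. □

For example, let $d$ be polylogarithmic in $t$ and reserve a third of the data for pruning. Counting errors leaves $t/\operatorname{polylog}t$ splits in expectation. Squared error leaves none, with probability tending to one.

## 6. Pruning with Real-Valued Attributes

Now let $d\ge1$ be fixed and $t\ge2$. Let $X$ have a density on $[0,1]^d$ with values in $[q,1/q]$. A node that is not nearly pure can always cut off a single example, with gain at least $\kappa^2$. By (1), every split has
$$\Delta_v\ge\gamma:=\kappa^3 .$$
This bound is only a constant, while a threshold can be chosen in up to $t$ ways. A union bound over regions, as in Lemma 6, is therefore too weak. We have to show that even leaves with a single example are seldom crowded.

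### 6.1 Bounding the Crowded Leaves

A *plan* is a binary tree with an attribute at each split and a positive count $m_v$ at each node. The root has count $t$, and the counts of two siblings add up to that of their parent. Applied to the growing examples with midpoint thresholds, a plan yields a decision tree. The next argument is related to the statistically equivalent blocks of Tukey (1947).

**Lemma 12** *There is a $C_1$, depending only on $q$ and $d$, with the following property. For every $\beta\ge1$ there is a $K$ such that every fixed plan $\tau$ with $k$ splits satisfies*
$$\Pr\{B(\tau)>y\}\le C_1^ke^{-\beta y}\qquad\text{for all }y\ge0 .$$

**Proof** We may assume $k\ge1$. We assign a box $I_v$ to each node, starting with the cube at the root. Let $v$ be split on attribute $i$, between the consecutive values $y_0<y_1$. Put $I_{v0}=I_v\cap\{X_i\le y_0\}$ if $m_{v0}\ge2$, and $I_{v0}=I_v\cap\{X_i\le y_1\}$ if $m_{v0}=1$. Define $I_{v1}$ symmetrically. Every node contains at least half of the volume of its box, so
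$$\mu(v)\ge(q^2/2)\,\mu(I_v).$$

Process the splits top-down. At each split, reveal which examples go left, which two are adjacent to the threshold, and the values $y_0,y_1$. Conditionally on this history, the examples of an unprocessed internal node $v$ are independent. Each is distributed according to the density restricted to $I_v$, with its revealed coordinates held fixed. A revealed coordinate lies on a face of $I_v$, and each face accounts for at most one example. So at most $2d$ examples of $v$ have a revealed coordinate.

Write $m,m_0,m_1$ for the counts of $v$ and its children. Transform attribute $i$ by its distribution function under $\mu(\cdot\mid I_v)$, and let $u_1<\dots<u_m$ be the resulting values. The smallest may be fixed at $0$ and the largest at $1$. Let $e_0,e_1\in\{0,1\}$ indicate these two cases.

The remaining values, before sorting, are uniform, except for at most $2d$ whose densities are bounded by $q^{-4}$. At the cost of a factor $q^{-8d}$ in expectations, we may treat them all as uniform. The ratios $V_j=\mu(I_{vj})/\mu(I_v)$ are
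$$V_0=u_{\max(m_0,2)},\qquad V_1=1-u_{m+1-\max(m_1,2)} .$$

Write $[a]_s=\Gamma(a)/\Gamma(a-s)$. We claim that, for uniform values and $0\le s_j\le m_j/4$,
$$\mathbf E\,V_0^{-s_0}V_1^{-s_1}\le8\,\frac{[m]_{s_0+s_1}}{[m_0]_{s_0}[m_1]_{s_1}} .\tag{3}$$

If $m\ge3$, then $V_0$ and $V_1$ are sums over disjoint sets of $\alpha_j=\max(m_j,2)-e_j$ uniform spacings, out of $\alpha=m+1-e_0-e_1$ in all. By the Dirichlet moment formula, the left side of (3) equals
$$\frac{[\alpha]_{s_0+s_1}}{[\alpha_0]_{s_0}[\alpha_1]_{s_1}} .$$
We have $|\alpha-m|\le1$, $|\alpha_j-m_j|\le1$ and $\alpha_j\ge m_j/2$. Since $[a+1]_s/[a]_s=a/(a-s)\in[1,2]$ for $s\le a/2$, (3) follows.

If $m=2$, then $V_0,V_1\ge u_2-u_1$. The left side is at most $\mathbf E(u_2-u_1)^{-1/2}\le8/3$, while the right side is at least $8$.

Fix a set $A$ of leaves, with total count $N$. Let $s_v$ be a quarter of the total count of the leaves of $A$ at or below $v$. Apply (3) conditionally at each split, starting from the last one processed. The product telescopes to
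$$\mathbf E\prod_{w\in A}\mu(I_w)^{-m_w/4}\le(8q^{-8d})^k\,\frac{[t]_{N/4}}{\prod_{w\in A}[m_w]_{m_w/4}} .$$
The bounds $\log a-1/a\le(\log\Gamma)'(a)\le\log a$ give $[t]_s\le t^s$ and $[m]_{m/4}\ge(m/6)^{m/4}$. By Markov's inequality, all leaves of $A$ are crowded with probability at most
$$(8q^{-8d})^k\Big(\frac{12}{q^2K}\Big)^{N/4}.$$
Take $K=12e^{4\beta}/q^2$ and sum over the at most $4^k$ sets $A$ with $N>y$. □

### 6.2 Bounding the Error and Size of the Pruned Tree

The following result holds for every target $\eta$.

**Theorem 13** *Let $\varepsilon\in(0,1]$, $x\ge0$, $\lambda\ge1$ and $n\ge C\lambda t/\varepsilon^2$. With probability at least $1-3e^{-x}$, every pruning $T^*$ satisfies*
$$R(\hat T)\le(1+\varepsilon)R(T^*)+C\,\frac{\lambda|T^*|+te^{-\lambda}+x+1}{\varepsilon n},$$
$$|\hat T|\le C\big(\lambda|T^*|+\lambda tR(T^*)+te^{-\lambda}+x+1\big).$$

Thus the slope of any linear growth falls exponentially with $n/t$. For $\lambda=\log t$ the linear term disappears.

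**Proof** Let $j_v=\min(m_{v0},m_{v1})$. For a set $V$ of splits put $H(V)=\sum_{v\in V}(1+\log j_v)$.

*(i): Crowded leaves.* A plan is specified top-down by stating, for each node, either that it is a leaf or its attribute, its smaller side and $j_v$. Give these choices the weights $1/2$ and $1/(8dj_v^2)$. They sum to at most one at each node, so their products sum to at most one over all plans. By Lemma 12 and a weighted union bound, with probability at least $1-e^{-x}$ every pruning $U$ satisfies
$$B(U)\le(C_2H(U)+x)/\beta .\tag{4}$$
Here $C_2$ does not depend on $\beta$.

*(ii): Counting splits.* For any $J\ge1$, the smaller children of the splits with $J\le j_v<2J$ are disjoint. Indeed, one nested inside another would have fewer than $J$ examples. So there are at most $t/J$ such splits. Summing over $J=2^ie^\lambda$, $i\ge0$, gives
$$H(V)\le(1+\lambda)|V|+3te^{-\lambda}\tag{5}$$
for every set $V$ of splits.

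*(iii): Splits that owe their gain to crowded leaves.* Use the notation of Lemma 3. For $j=1,2$, let $V_j$ be the set of $v\in T\setminus T'$ with $|\langle\varphi_j,\psi_v\rangle|\ge\sqrt\gamma/2$. These two sets cover $T\setminus T'$. By Bessel's inequality,
$$|V_1|\le\frac{8Kt}\gamma\big(R(T)+R(T')\big).$$

Let $D(w)$ be the fraction of the examples of node $w$ that lie in crowded leaves of $U$. Then
$$|\langle\varphi_2,\psi_v\rangle|\le\sqrt{j_v}\,\big(D(v0)+D(v1)\big).$$
If $v\in V_2$ and $J\le j_v<2J$, some child of $v$ therefore has $D\ge\frac14\sqrt{\gamma/(2J)}$. If this is the larger child, then $D(v)$ is at least half as large. In both cases the smaller child is contained in a node with $D\ge\frac18\sqrt{\gamma/(2J)}$.

The maximal nodes with this property are disjoint, so together they contain at most $8\sqrt{2J/\gamma}\,B(U)$ examples. By the disjointness in (ii), $V_2$ has at most $8\sqrt{2/(\gamma J)}\,B(U)$ splits in this range. Summing over $J=2^i$ gives $H(V_2)\le C_3B(U)$, where $C_3$ depends only on $\gamma$.

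*(iv): Separation.* We have $U=T'\cup V_1\cup V_2$. Take $\beta=2C_2C_3$. By (4) and (5),
$$H(U)\le(1+\lambda)(|T'|+|V_1|)+3te^{-\lambda}+\tfrac12H(U)+Cx .$$
Since $|T|\le H(U)$, the tree is $\big(C\lambda t,\ C\lambda,\ C(te^{-\lambda}+x)\big)$-separated. Apply Theorem 2. □

### 6.3 A Single Attribute

With one attribute, the plan of the grown tree depends only on the sequence $\omega$ of classes, read in the order of the attribute values. This lets us avoid the union bound over plans, and a constant ratio $n/t$ suffices.

**Theorem 14** *Let $d=1$, $\eta\in[q,1-q]$, $\varepsilon\in(0,1]$ and $n\ge Ct/\varepsilon^2$. With probability at least $1-3e^{-x}$, every pruning $T^*$ satisfies*
$$R(\hat T)\le(1+\varepsilon)R(T^*)+C\,\frac{|T^*|\log t+x+1}{\varepsilon n},$$
$$|\hat T|\le C\big(|T^*|\log t+tR(T^*)+x+1\big).$$
*In particular, on pure noise the size of $\hat T$ is bounded in probability.*

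**Proof** Choose $\beta\ge1$ with $(\log C_1+3)/\beta\le\gamma/2$. Let $F_y$ be the event that some pruning $U$ has $B(U)>\gamma|U|/2+y$. If $\omega$ is independent of the attribute values, Lemma 12 applies conditionally on $\omega$ to each pruning. In that case
$$\Pr F_y\le\sum_{k\ge1}4^ke^{-3k-y}\le e^{-y}.$$

Next let the target be a step function $g$ with $s$ jumps and values in $[q,1-q]$. Given the attribute values, the law of $\omega$ depends only on the numbers of examples in the $s+1$ pieces. There are at most $(t+1)^s$ possibilities for these numbers. The joint law is thus dominated by a sum of $(t+1)^s$ laws under which $\omega$ is independent of the attribute values. Hence $\Pr_gF_y\le(t+1)^se^{-y}$.

The likelihood ratio of the sample under $\eta$ to that under $g$ has second moment
$$\Big(1+\int\frac{(\eta-g)^2}{g(1-g)}\,d\mu\Big)^t\le\exp\Big(\frac{2t}q\int(\eta-g)^2d\mu\Big).$$
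Put $\Lambda=t\int(\eta-g)^2d\mu+s\log(t+1)$. The Cauchy–Schwarz inequality gives $\Pr_\eta F_y\le e^{-x}$ for $y=2x+2\Lambda/q$.

Choose the deterministic function $g$ so that $\Lambda$ is within one of its infimum. Clipping $f_{T'}$ to $[q,1-q]$ shows that
$$\Lambda\le tR(T')+|T'|\log(t+1)+1$$
for every pruning $T'$. Outside $F_y$, inequality (2) gives
$$|U|\le|T'|+\frac{2Kt}\gamma\big(R(T)+R(T')\big)+\frac{|U|}2+\frac y\gamma .$$
So the tree is $(Ct,\ C\log t,\ C(x+1))$-separated, and Theorem 2 applies. For the last claim, take $T^*$ to be the single leaf. □

The constant ratio cannot be taken arbitrarily small.

**Theorem 15** *Let $X$ be uniform on $[0,1]$, and assume pure noise with $\sigma=p(1-p)-\kappa>0$. If $t\ge C$ and $n\le ct$, then $\mathbf E|\hat T|\ge cn-C$.*

**Proof** Take $\delta\le\sigma$ as in Lemma 4 and put $\delta'=\delta/12$. Choose $J$ so that $\sum_{m\ge J}2me^{-2\delta'^2m}\le\delta'$. Then a given position of $\omega$ lies, with probability at most $\delta'$, in an interval of length at least $J$ whose class frequency is farther than $\delta'$ from $p$.

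For a constant $M\ge J$ to be chosen, let $U$ consist of the splits with $m_v>M$. Call a leaf $v$ of $U$ *good* if $m_v\ge J$ and $|p_v-p|\le\delta'$. A good leaf is not nearly pure, so $m_v\le M$.

A leaf of $U$ with fewer than $J$ examples was cut from one end of an interval of length more than $M$, by a split of gain less than $J$. By (1), all splits of that interval have gain less than $J/\kappa$. We show that this is rare.

Let $\bar p_j$ be the frequency among the first $j$ terms of an infinite Bernoulli($p$) sequence. By the law of the iterated logarithm, almost surely some $j$ has $j(\bar p_j-p)^2>J/\kappa+1$. By the law of large numbers, $j(\bar p_j-\bar p_m)^2>J/\kappa$ for all large $m$. This quantity is a lower bound on the gain of cutting the first $j$ terms from the first $m$. So for large $M$, a given position is the left end of such an interval with probability at most $\delta'/J$. The same holds for right ends.

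The expected number of growing examples outside good leaves is therefore at most $3\delta't$. Given $\omega$, a leaf with $m$ examples is covered by $m+1$ uniform spacings. Its length has mean at most $2m/t$ and second moment at most $6m^2/t^2$. A pruning example thus misses the good leaves with probability at most $6\delta'=\delta/2$. It shares a good leaf with another pruning example with probability at most $6Mn/t$, which is at most $\delta/2$ for small $n/t$. All leaves of $T_{\max}$ are nearly pure, so Lemma 4 applies. □

### 6.4 Limitations of the Analysis

The critical sizes of the pruning set are located only up to constant factors. Our constants are large, and they deteriorate as $\kappa$ or $q$ tends to zero. In particular, the proofs do not cover growing to exact purity. For two or more real-valued attributes we do not know whether the factor $\log t$ in the size of the pruning set is necessary. Finally, our guarantees compare SREP with the prunings of the grown tree. They do not assert that greedy growing finds a good tree.

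## 7. Related Work

Validation on a large share of the data is known to act like a heavier penalty when choosing among linear models (Shao, 1993; Zhang, 1993). It is also known that unbiased risk estimates can fail on exponentially large collections of models (Birgé & Massart, 2007; Arlot & Celisse, 2010). Theorem 2 follows the principle of Le Cam (1973) and Birgé (1983) that selection is governed by the number of candidates near the target. What is new here is that the prunings of a greedy tree are spread out enough for this principle to apply.

Jensen and Cohen (2000) traced the overfitting of decision trees to the selection of the best among many attributes. In Lemma 5 the same effect helps: the larger the spurious gains, the fewer pruning examples are needed to expose them. Xu, Cai, and Tan (2026) obtain adaptive pointwise rates for CART by stopping when the gain falls below a threshold set at the noise level. SREP has no such threshold to calibrate.

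## 8. Conclusion

The growth of trees pruned by REP is not an unavoidable result of pruning without a penalty. With noisy Boolean attributes and squared error, a large enough constant number of pruning examples per leaf gives an oracle inequality and a tree whose size is governed by the best prunings. With classification error, no constant number prevents a constant fraction of a noise-fitting tree from surviving. With one real-valued attribute, squared-error pruning likewise changes from linear to bounded size on noise as the pruning set grows by a constant factor.

It remains open whether a constant ratio suffices for several real-valued attributes, and whether each transition occurs at a single critical value. The same mechanism may also apply to other strictly proper losses, such as the logarithmic loss.
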